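# A semismooth inexact Newton method without BD-regularity: local convergence for Karush–Kuhn–Tucker systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the nonmonotone semismooth inexact Newton method of Bonettini and Tinti near Karush–Kuhn–Tucker points which may be degenerate and nonisolated. The Fischer–Burmeister Newton matrix is left unchanged, the steps are full, and the inner solver satisfies the complementarity rows exactly. We assume a local error bound and a locally convex solution set. We also assume either that the linearization is column sufficient, or that it is symmetric and the bound constraints are multiplied by a large constant. Then LSQR, stopped at the nonmonotone tolerance with slowly vanishing forcing terms, gives R-superlinear convergence from every nearby point. With a damped least squares solver, the R-order is at least two under the strong second order sufficient condition, with no constraint qualification. For nonlinear programs, a large enough constant gives any R-order below two at any noncritical multiplier.

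**Keywords:** Semismooth Systems, Inexact Newton Methods, Fischer–Burmeister Function, Nonisolated Solutions, Error Bounds.

## 1 Introduction

By means of the Fischer–Burmeister function [11], the Karush–Kuhn–Tucker (KKT) conditions of a variational inequality or of a nonlinear program become a semismooth system

$$\Phi(w)=0. \tag{1}$$

Inexact Newton methods for (1) were studied in [8]. In the nonmonotone variant of Bonettini and Tinti [3], LSQR [18] is applied to the Newton equation until

$$\|\Phi(w_k)+H_ks_k\|\le\eta_kR_k,\qquad R_k=\max_{0\le j\le\min(N,k)}\|\Phi(w_{k-j})\|, \tag{2}$$

where $\eta_k$ is the forcing term and $N$ is the memory. Given $\beta\in(0,1)$, the full step is accepted when

$$\|\Phi(w_k+s_k)\|\le(1-\beta(1-\eta_k))R_k. \tag{3}$$

The convergence theory in [3] requires BD-regularity, that is, nonsingularity of all the matrices in the B-subdifferential at the solution. This excludes nonunique multipliers.

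Two details of the method in [3] play no role in that theory. Each bound has its own multiplier, so the corresponding arguments of the Fischer–Burmeister function are affine in $w$. Moreover, where both arguments vanish, the gradient is replaced by $(-1,-1)$, which is not in the B-subdifferential. We ask whether these details make BD-regularity unnecessary, once the inner solver leaves no residual in the complementarity rows.

We show that they do, for full steps, under a local error bound and local convexity of the solution set, in two cases. In the first, the linearized problem is column sufficient. In the second it is symmetric, and the bounds are multiplied by a large constant. The reason is that the weights in $H_k$ follow a scalar recursion which remembers recent sign violations. As a result, all but a bounded number of steps in a long window behave as if $\Phi$ were smooth.

Fast convergence at degenerate nonisolated solutions is known for other methods. Stabilized sequential quadratic programming [10] and the LP-Newton method [7] solve a subproblem with inequality constraints at each iteration; the latter converges quadratically near every noncritical multiplier [12]. Proximal Newton-like methods [16] keep the nonsmooth term in the subproblem. Other methods identify the degenerate indices [5], or correct the iterate in order to obtain a nonsingular matrix [6], [9]. For the Fischer–Burmeister system, the closest result is that of Behling, Fischer, Schönefeld and Strasdat [1], who obtain order $3/2$ through constrained Levenberg–Marquardt subproblems. Here each iteration is one unconstrained linear least squares problem, with no identification or correction. With the damping of [21], we obtain every R-order below two, and R-order two when column sufficiency holds at all nearby solutions.

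In section 2 we state the assumptions and the preliminary results; in section 3 we describe the method and prove the convergence theorems; in section 4 we apply them to nonlinear programs and monotone problems; in section 5 we give examples which show the limits of the results.

## 2 The degenerate case

We consider the variational inequality with map $V:\mathbb R^n\to\mathbb R^n$ and constraints $h(x)=0$ and $a_i(x)\ge0$, $i=1,\dots,q$. Each $a_i$ is a bound, $x_j-l_j$ or $u_j-x_j$, with $l_j<u_j$. General inequalities are put in this form by slack variables. We assume that $V'$ and $h''$ are locally Lipschitz, and we denote by $\Pi$ the constant Jacobian of $a$.

Let $w=(x,\lambda,\kappa)$ and $\varphi(a,b)=\sqrt{a^2+b^2}-a-b$. For a fixed $c\ge1$ we set $p_i(w)=(c\,a_i(x),\kappa_i)$ and

$$G(w)=\begin{pmatrix}V(x)-\nabla h(x)\lambda-\Pi^T\kappa\\ h(x)\end{pmatrix},\qquad \Phi(w)=\begin{pmatrix}G(w)\\ (\varphi(p_i(w)))_{i=1}^q\end{pmatrix}. \tag{4}$$

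The system in [3] has $c=1$. Norms are Euclidean, $S$ is the solution set of (1), and $N_\delta$ is the open ball of radius $\delta$ around a fixed $w^*\in S$. The letter $C$ denotes constants which may depend on $c$ and on other fixed parameters, but not on the points near $w^*$ or on $\delta$.

**Proposition 2.1** ([20]) For all $a,b\in\mathbb R$,

$$(2-\sqrt2)|\min(a,b)|\le|\varphi(a,b)|\le(2+\sqrt2)|\min(a,b)|. \tag{5}$$

**Proposition 2.2** ([14]) The distance from a point to the solution set of a fixed consistent system of linear equations and inequalities is at most a constant times the violation of the system at that point.

**Definition 2.1** For $p\in\mathbb R^2\setminus\{0\}$ let $\gamma(p)=p/\|p\|-(1,1)$, and let $\gamma(0)=(-1,-1)$. The *tilt* of $p$ is

$$\psi(p)=\log\big(|\gamma_1(p)|/|\gamma_2(p)|\big)\in[-\infty,\infty],$$

and we set $t(p)=\exp(-|\psi(p)|)\in[0,1]$.

The entries of $\gamma(p)$ are nonpositive, $\|\gamma(p)\|\ge\sqrt2-1$, and $\varphi(p)=\gamma(p)^Tp$. Furthermore,

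$$\sqrt{t(p)}\,\|p\|\le3|\varphi(p)|. \tag{6}$$

Indeed, let $p=(a,b)$ with $a\ge b$. If $a>|b|$, then

$$t(p)=\frac{\|p\|-a}{\|p\|-b}=\frac{b^2(\|p\|+b)}{a^2(\|p\|+a)}\le\frac{b^2}{a^2}.$$

Otherwise $|a|\le|b|$. In both cases the left hand side of (6) is at most $\sqrt2|b|$, and (5) applies.

**Lemma 2.1** Suppose that $\gamma(p)^Tp^+=0$, with $p^+=(a,b)$. Then $ab\le0$ and $\min(|a|,|b|)=t(p)\max(|a|,|b|)$. Moreover:

i) if $a+b\le0$, then $|\psi(p^+)|\le\log6$;

ii) if $a+b>0$, then $\psi(p^+)$ has the sign of $\psi(p)$, and $2|\psi(p)|\le|\psi(p^+)|\le2|\psi(p)|+\log6$.

**Proof.** The first assertions follow from $|\gamma_1|a=-|\gamma_2|b$. If $p^+=0$, its tilt is zero. Otherwise let $t=t(p)$. Up to a positive factor and an exchange of the entries, $p^+=(-1,t)$ in case i) and $p^+=(1,-t)$ in case ii). Thus $t(p^+)$ equals, respectively,

$$f_-(t)=\frac{\sqrt{1+t^2}-t}{\sqrt{1+t^2}+1},\qquad f_+(t)=\frac{t^2}{(\sqrt{1+t^2}+1)(\sqrt{1+t^2}+t)}. \tag{7}$$

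On $[0,1]$ we have $1/6\le f_-(t)\le1/2$ and $t^2/6\le f_+(t)\le t^2$. In case ii), the entry of smaller modulus of both $\gamma(p)$ and $\gamma(p^+)$ is in the position of the positive entry of $p^+$, so the sign is preserved. □

In case i) we say that the pair is *reset*.

Let $D=\{i:p_i(w^*)=0\}$ be the set of degenerate indices, and let $\nu=|D|$. Let $W$ be the Jacobian with respect to $x$ of the first block of $G$ at $w^*$. Let $Z$ be the subspace of the vectors $v=(\xi,\zeta,b)$ such that

$$G'(w^*)v=0,\qquad (\Pi\xi)_i=0\ \text{ if }\kappa_i^*>0,\qquad b_i=0\ \text{ if }a_i(x^*)>0.$$

For $v,v'\in Z$, multiplying the first block of $G'(w^*)v=0$ by $\xi'$ gives

$$\xi'^TW\xi=\sum_{i\in D}(\Pi\xi')_i\,b_i. \tag{8}$$

We use the following conditions, none of which depends on $c$.

**B1** $\operatorname{dist}(w,S)\le C\|\Phi(w)\|$ for all $w$ near $w^*$.

**B2** The intersection of $S$ with some ball around $w^*$ is convex.

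**B3** If $v\in Z$ and $(\Pi\xi)_ib_i\le0$ for all $i\in D$, then all these products vanish.

**B4** $W$ is symmetric.

Condition B3 is column sufficiency [4] of the linearized problem. Up to the end of section 3 we assume **B1, B2, and one of B3 and B4**. We set $\mu=\nu$ if B3 holds, and $\mu=\nu^2+\nu$ otherwise.

**Lemma 2.2** Near $w^*$, the set $S$ coincides with a polyhedron $P$, and for each $i$ one entry of $p_i$ vanishes identically on $P$. For small $\delta$, all $w,w^+\in N_\delta$ and all $\tilde w\in S\cap N_\delta$,

$$\|G(w)+G'(w)(\tilde w-w)\|\le C\|\Phi(w)\|\,\|\tilde w-w\|, \tag{9}$$

$$\|G(w^+)-G(w)-G'(w)(w^+-w)\|\le C\big(\|\Phi(w)\|\,\|w^+-w\|+\delta\|\Phi(w^+)\|\big). \tag{10}$$

**Proof.** Let $U$ be an open ball around $w^*$ on which B1 and B2 hold. Let $\mathcal A$ be the affine hull of $S\cap U$, and let $P=\{w\in\mathcal A:p_i(w)\ge0\ \forall i\}$. By convexity and complementarity, one entry of each $p_i$ vanishes on $S\cap U$, hence on $\mathcal A$. Convexity also gives $G'(\hat w)v=0$ for all $\hat w\in S\cap U$ and all $v$ parallel to $\mathcal A$.

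Suppose that $w\in P\cap U$ is not in $S$. Join a relative interior point of $S\cap U$ to $w$. Let $\hat w$ be the last point of the segment in $S$, and let $v=w-\hat w$. A hyperplane of $\mathcal A$ supporting $S\cap U$ at $\hat w$ shows that $\operatorname{dist}(\hat w+\epsilon v,S)$ is at least a positive multiple of $\epsilon$ for small $\epsilon>0$. But $\|\Phi(\hat w+\epsilon v)\|=\|G(\hat w+\epsilon v)\|=O(\epsilon^2)$, against B1. Hence $S\cap U=P\cap U$.

For (9), let $\hat w$ be a solution nearest to $w$. The vector to be estimated is

$$[G(w)+G'(w)(\hat w-w)]+(G'(w)-G'(\hat w))(\tilde w-\hat w).$$

Both terms have norm at most $C\|\hat w-w\|\|\tilde w-w\|$, and B1 applies.

For (10), let $\tilde w$ be a solution nearest to $w^+$, so that $\|w^+-\tilde w\|\le C\|\Phi(w^+)\|$. The vector to be estimated is

$$[G(w^+)-G(\tilde w)-G'(w)(w^+-\tilde w)]-[G(w)+G'(w)(\tilde w-w)].$$

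The first term has norm at most $C\delta\|\Phi(w^+)\|$. For the second we use (9) and $\|\Phi(w)\|\le C\delta$. □

The next lemma is needed only under B4. It applies the determinantal formula for weighted least squares (see [2]) to weights of both signs.

**Lemma 2.3** Let $\mathcal M\subset\mathbb R^\nu\times\mathbb R^\nu$ be a subspace such that $y^Tz'=y'^Tz$ for all $(y,z),(y',z')\in\mathcal M$. There exist $\omega\in(0,1)$ and $C$ with the following property. If $y_i=\epsilon_iz_i$ for all $i$, where $\epsilon_i^2\le\omega$, and if $|\epsilon_i/\epsilon_j|\notin(\omega,1/\omega)$ whenever $\epsilon_i\epsilon_j<0$, then

$$\|y\|\le C\operatorname{dist}((y,z),\mathcal M).$$

**Proof.** We may assume that no $\epsilon_i$ is zero. Otherwise we replace the zero values by a common small $\epsilon>0$, change $y$ accordingly, and let $\epsilon\to0$.

Let the columns of $B$ be an orthonormal basis of the projection of $\mathcal M$ on the first factor; if this projection is $\{0\}$, the claim is clear. Let $\Delta=\operatorname{diag}(1/\epsilon_i)$. Call $I$ a basis if the rows of $B$ indexed by $I$ form a nonsingular square matrix $B_I$, and set

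$$\pi_I=(\det B_I)^2\prod_{i\in I}\epsilon_i^{-1}.$$

Let the basis $J$ maximize $\prod_{i\in J}|\epsilon_i|^{-1}$. For any basis $I$, a nonzero term in the expansion of $\det(B_IB_J^{-1})$ gives a bijection $\sigma:I\to J$ such that replacing $\sigma(i)$ by $i$ in $J$ yields a basis. Thus $|\epsilon_i|\ge|\epsilon_{\sigma(i)}|$ for all $i\in I$. If $\pi_I\pi_J<0$, then $\epsilon_i\epsilon_{\sigma(i)}<0$ for some $i$, and so $|\pi_I|\le C\omega|\pi_J|$. For small $\omega$ it follows that $\sum|\pi_I|\le2|\sum\pi_I|$.

By the Cauchy–Binet formula and Cramer's rule, $\det(B^T\Delta B)=\sum\pi_I\ne0$, and $X=(B^T\Delta B)^{-1}B^T\Delta$ satisfies

$$Xf=\frac{\sum_I\pi_IB_I^{-1}f_I}{\sum_I\pi_I}\qquad\text{for all }f.$$

Hence $\|X\|\le2\max_I\|B_I^{-1}\|$.

Let $(y^0,z^0)\in\mathcal M$ be nearest to $(y,z)$, at distance $e$. Testing the symmetry identity with fixed elements of $\mathcal M$ whose first components are the columns of $B$ gives $\|B^Tz^0\|\le C\|y^0\|$. So $g=B^Tz=B^T\Delta y$ satisfies $\|g\|\le C(\|y\|+e)$. Since $BXy^0=y^0$ and $Xy=X\Delta^{-1}Bg$, we have

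$$y^0=BX\big(\Delta^{-1}Bg-(y-y^0)\big).$$

Therefore $\|y\|\le C\sqrt\omega\,\|y\|+Ce$, with $C$ independent of $\omega$. It suffices to take $\omega$ small. □

## 3 Inexact Newton methods with exact complementarity rows

Let $H(w)$ be the Jacobian of (4), with $\gamma(p_i(w))$ used as the gradient of $\varphi$, and let $H_k=H(w_k)$. Since $p_i$ is affine, the last $q$ entries of $\Phi(w)+H(w)s$ are $\gamma(p_i(w))^Tp_i(w+s)$. They vanish exactly when $w+s$ belongs to

$$\mathcal L(w)=\{w^+:\gamma(p_i(w))^Tp_i(w^+)=0,\ i=1,\dots,q\}.$$

We consider sequences with $w_{k+1}\in\mathcal L(w_k)$, and we write

$$s_k=w_{k+1}-w_k,\quad r_k=G(w_k)+G'(w_k)s_k,\quad d_k=\|\Phi(w_k)\|,\quad\psi_i^k=\psi(p_i(w_k)).$$

Thus $\|r_k\|$ is the left hand side of (2). The following result does not depend on the inner solver, and it is the basis of the convergence proofs.

**Theorem 3.1** Assume B1, B2, and B3 or B4. For every integer $K\ge1$ there is $c_0$, equal to $1$ under B3, such that for each $c\ge c_0$ there are $\delta,C>0$ with the following property. Among any $K$ or fewer consecutive steps with iterates in $N_\delta$, all but at most $\mu$ satisfy

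$$d_{k+1}\le C(\|r_k\|+d_k\|s_k\|). \tag{11}$$

**Proof.** Number the steps from $0$ and set $T=2^K\log6$. Call $i\in D$ *fresh* at step $k$ if its pair was reset at one of the steps $0,\dots,k-1$. By Lemma 2.1, a fresh index has $|\psi_i^k|\le T$.

We first discard the steps at which some $i\in D$ is reset for the first time. There are at most $\nu$ of them.

If B3 fails, we discard further steps. For $v=(\xi,\zeta,b)$ and each $i\in D$, define $(y_i,z_i)$ either as $((\Pi\xi)_i,b_i)$ or as $(b_i,-(\Pi\xi)_i)$. By (8) and B4, each of these $2^\nu$ choices maps $Z$ onto a subspace to which Lemma 2.3 applies. Let $\omega$ be the least of the resulting thresholds; it does not depend on $c$. We discard step $k$ if some $i,j\in D$, possibly equal, have finite tilts with

$$|\psi_i^k+\psi_j^k+2\log c|<\log(1/\omega). \tag{12}$$

Set $M=\log(1/\omega)+2T$ and $c_0=\exp(3M)$. Fix $i,j$, and let $\Sigma_k$ be the sum of those terms among $\psi_i^k,\psi_j^k$ whose index is not fresh. Then (12) implies $|\Sigma_k+2\log c|\le M$, so at least one of the two indices is not fresh. Suppose that (12) holds at steps $k$ and $k+m$, $m\ge1$, with the same nonfresh indices. Lemma 2.1 ii) gives $|\Sigma_{k+m}-2^m\Sigma_k|\le2T$. Hence

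$$2(2^m-1)\log c\le(2^m+2)M,$$

which contradicts $\log c\ge3M$. The set of nonfresh indices can only shrink. So (12) holds at most twice if $i\ne j$, and at most once if $i=j$. At most $\nu^2$ further steps are discarded.

Now let $k$ be a remaining step, and set

$$v=w_{k+1}-w^*=(\xi,\zeta,b),\qquad e=\|r_k\|+d_k\|s_k\|+\delta d_{k+1}.$$

Using (10) with $w=w_k$ and with $w=w^*$, we get

$$\|G(w_{k+1})\|+\|G'(w^*)v\|\le Ce.$$

If $i\notin D$, the pair is not reset, and (6) gives $t(p_i(w_k))\le Cd_k^2$. By Lemma 2.1, the entry of $p_i(w_{k+1})$ which vanishes at $w^*$ has modulus at most $Cd_k^2$. Since $d_k\le\|r_k\|+C\|s_k\|$, this is at most $Ce$. It follows that $\operatorname{dist}(v,Z)\le Ce$. We claim that

$$\min(|(\Pi\xi)_i|,|b_i|)\le Ce,\qquad i\in D. \tag{13}$$

Assume B3. By Lemma 2.1, each pair $((\Pi\xi)_i,b_i)$ lies in one of the four sectors of angle $\pi/4$ which form the second and fourth quadrants. On each sector, a fixed entry has the smaller modulus. The vectors of $Z$ whose pairs lie in the same sectors form a polyhedral cone, on which these entries vanish by B3. There are finitely many such cones, so Proposition 2.2 gives (13).

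Otherwise, let $\sigma_i=c\exp(\psi_i^k)\in[0,\infty]$. Then $b_i=-\sigma_i(\Pi\xi)_i$, which means $(\Pi\xi)_i=0$ if $\sigma_i=\infty$. If $\sigma_i\ge1$, take the first definition of $(y_i,z_i)$ and $\epsilon_i=-1/\sigma_i$. If $\sigma_i<1$, take the second and $\epsilon_i=\sigma_i$. Since (12) fails, no product $\sigma_i\sigma_j$ of finite nonzero values lies in $(\omega,1/\omega)$. The hypotheses of Lemma 2.3 therefore hold, and (13) follows.

Finally, when $ab\le0$ we have $0\le\varphi(a,b)\le2|\min(a,b)|$. For a pair which is not reset, the nonpositive entry has the smaller modulus. A pair which is reset at step $k$ is fresh, so its larger modulus is at most $\exp(T)$ times the smaller one. Therefore $d_{k+1}\le Ce$. For small $\delta$, the term $\delta d_{k+1}$ can be moved to the left hand side, which gives (11). □

We call a step *regular* if it satisfies (11), and *exceptional* otherwise. Note that $\mu$ does not depend on $K$.

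### 3.1 A full-step semismooth inexact Newton algorithm

The equations defining $\mathcal L(w)$ split into blocks, each involving one entry of $x$ and at most two multipliers. So the projection $w^0$ of $w$ on $\mathcal L(w)$, and a matrix $Q$ with orthonormal columns such that $\mathcal L(w)=w^0+\operatorname{range}Q$, are computed with work linear in the dimension.

**Algorithm 3.1**

**Step 1** Choose $w_0$ and one of the inner solvers (T) and (D). For (T), choose also $N\ge0$ and forcing terms $\eta_k\in(0,1)$. Set $k=0$.

**Step 2** (Elimination) If $\Phi(w_k)=0$, stop. Otherwise compute $w_k^0$ and $Q_k$, and write $s=w_k^0-w_k+Q_ky$.

**Step 3** (Inner solver) Determine $s_k$ as follows.

(T) Apply LSQR, starting from $y=0$, to $\min_y\|G(w_k)+G'(w_k)s\|$. Take the first iterate, possibly $y=0$, which satisfies (2).

(D) Minimize $\|G(w_k)+G'(w_k)s\|^2+d_k^2\|s\|^2$ with respect to $y$.

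**Step 4** Set $w_{k+1}=w_k+s_k$, increase $k$ by one and go to Step 2.

The next two lemmas show that the steps exist and are short, even if $H_k$ is singular.

**Lemma 3.1** Let $w$ be near $w^*$, let $d=\|\Phi(w)\|>0$, $t_i=t(p_i(w))$ and $\chi\in[d,1]$. Define

$$\rho=d\max\Big\{1,\ \max_{i\in D}\min\big(t_i^{-1/2},\,t_i^{1/2}/\chi\big)\Big\}\le\frac d{\sqrt\chi}. \tag{14}$$

There is $\bar w\in\mathcal L(w)$ such that, with $C$ independent of $\chi$,

$$\|\bar w-w\|\le C\rho,\qquad\|G(w)+G'(w)(\bar w-w)\|\le C\chi\rho.$$

**Proof.** Let $\hat w$ be a solution nearest to $w$. By B1 there is a constant $\Gamma\ge2$ such that every entry of every $p_i$ which vanishes on $P$ has modulus at most $\Gamma d$ at $w$. Set

$$I=\{i\in D:\ t_i\ge\chi\ \text{ or }\ \|p_i(w)\|\le2\Gamma d\}.$$

By (6) and (14), $\|p_i(w)\|\le C\rho$ for $i\in I$. Let $\tilde w$ be the projection of $\hat w$ on $\{w'\in P:p_i(w')=0,\ i\in I\}$. This polyhedron contains $w^*$, so $\tilde w$ is near $w^*$ and belongs to $S$. Proposition 2.2 gives $\|\tilde w-w\|\le C\rho$.

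For $i\in I$ we have $\gamma(p_i(w))^Tp_i(\tilde w)=0$. For $i\notin I$ we have $\|p_i(w)\|>2\Gamma d$. Suppose, for instance, that the second entry of $p_i$ vanishes on $P$. Then the first entry of $p_i(w)$ has modulus greater than $\Gamma d$, and it is positive by (5). Hence $|\gamma_1(p_i(w))|\le2t_i$, and

$$|\gamma(p_i(w))^Tp_i(\tilde w)|\le2t_i(\|p_i(w)\|+C\rho)\le6\sqrt{t_i}\,d+Ct_i\rho\le C\chi\rho.$$

The last inequality uses $t_i<\chi$ and (14) if $i\in D$, and $t_i\le Cd^2$ if $i\notin D$.

The matrix of the equations defining $\mathcal L(w)$ has a uniformly bounded right inverse. Indeed, the rows of the bounds active at $x^*$ have disjoint supports and norm at least $\sqrt2-1$. Each other row contains a multiplier which occurs in no other row, with coefficient close to $-1$. So there is $\bar w\in\mathcal L(w)$ with $\|\bar w-\tilde w\|\le C\chi\rho$. The conclusion follows from (9) and $d\le\chi$. □

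**Lemma 3.2** There is $C_1\ge1$ such that, for $w_k$ near $w^*$, the following statements hold.

i) If $d_k\le\eta_k^2/C_1$, then (T) terminates and $\|s_k\|\le C_1d_k/\eta_k$.

ii) Let $\rho_k\le\sqrt{d_k}$ be given by (14) with $\chi=d_k$. Then (D) gives $\|s_k\|\le C_1\rho_k$ and $\|r_k\|\le C_1d_k\rho_k$.

**Proof.** For ii), compare the objective of (D) at $s_k$ and at $\bar w-w_k$.

Part i) is a form of the regularizing property of truncated conjugate gradients [13], [17], which we prove directly. Let $C\ge1$ be the constant of Lemma 3.1, and take $C_1=4C^2$ and $\chi=\eta_k^2/C_1$. Write the inner problem as $\min\|b-Ay\|$, and let $\bar w=w_k^0+Q_k\bar y$. Then

$$\|b-A\bar y\|\le\eta_kR_k/2,\qquad\|\bar w-w_k\|\le2C^2d_k/\eta_k.$$

Let $y_j$ be the LSQR iterates, $z_j=b-Ay_j$ and $g_j=A^Tz_j$. The vectors $g_j$ are mutually orthogonal, and $y_j$ minimizes the residual on $\operatorname{span}(g_0,\dots,g_{j-1})$. Thus $z_j^Tb=\|z_j\|^2$, and $z_j^Tz_m=\|z_m\|^2$ for $j\le m$. As long as $\|z_j\|>\eta_kR_k$,

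$$g_j^T\bar y=\|z_j\|^2-z_j^T(b-A\bar y)\ge\|z_j\|^2/2>0.$$

So these $g_j$ are nonzero, and the process stops at some index $m$. For $j<m$,

$$0\le g_j^Ty_m=\|z_j\|^2-\|z_m\|^2\le2g_j^T\bar y.$$

Bessel's inequality gives $\|y_m\|\le2\|\bar y\|$. Since $w_k^0-w_k$ is orthogonal to the range of $Q_k$, we obtain $\|s_k\|\le2\|\bar w-w_k\|$. □

In particular, (D) satisfies (2) for every $N$, with $\eta_k=C_1\sqrt{d_k}$.

### 3.2 Convergence Analysis

We consider infinite sequences only, since otherwise the algorithm stops at a solution. The first theorem covers forcing terms of order $1/k$, as used in [3], and every memory.

**Theorem 3.2** Assume B1, B2, and B3 or B4. Let $N\ge0$ and $\theta\in(0,1)$, and let the fixed sequence $\{\eta_k\}$ satisfy $\eta_k\to0$ and $\eta_{k+1}/\eta_k\to1$. There is $c_0$, equal to $1$ under B3, such that the following holds for each $c\ge c_0$. For every $w_0$ close enough to $w^*$, Algorithm 3.1 with (T) is well defined and converges to some $w_\infty\in S$, and

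$$\|w_k-w_\infty\|\le(\eta_0\eta_1\cdots\eta_{k-1})^{\theta/(N+1)}\quad\text{for all large }k. \tag{15}$$

In particular, the convergence is R-superlinear.

**Proof.** Choose an integer $J\ge1$ with $\theta'=(J-2\mu)/J>\theta$, and apply Theorem 3.1 with $K=J(N+1)$. Suppose for the moment that the iterates stay in $N_\delta$ and that $R_k\le\eta_k^2/C_1$. By Lemma 3.2, the Lipschitz continuity of $\Phi$, and (11),

$$d_{k+1}\le CR_k/\eta_k\ \text{ at every step},\qquad d_{k+1}\le C\eta_kR_k\ \text{ at regular steps}. \tag{16}$$

Choose $k_0$ such that $C\eta_k\le1/2$ and $1/2\le\eta_j/\eta_k\le2$ whenever $k_0\le k\le j\le k+K$. After $k_0$, a regular step does not increase $R_k$.

Divide the $K$ steps starting at $k\ge k_0$ into $J$ blocks of $N+1$ steps. At least $J-\mu$ blocks contain only regular steps, and each of these multiplies the reference value by at most $2C\eta_k$. Each exceptional step multiplies it by at most $2C/\eta_k$. With a new constant $C$, this gives

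$$R_{k+K}\le C\eta_k^{J-2\mu}R_k,\qquad R_j\le C\eta_k^{-\mu}R_k\quad(k\le j\le k+K).$$

We use (16) for the first $k_0$ steps and these inequalities afterwards. The assumptions imply $\log\eta_k=o(k)$ and $k^{-1}\sum_{j<k}\log\eta_j\to-\infty$. We obtain $R_k\le d_0\Lambda_k$, where $\Lambda_k$ does not depend on $w_0$ and

$$\log\Lambda_k=\frac{\theta'+o(1)}{N+1}\sum_{j<k}\log\eta_j.$$

The series $\sum\Lambda_k/\eta_k^2$ converges, and $\|s_k\|\le C_1d_0\Lambda_k/\eta_k$. For $w_0$ close to $w^*$, the two provisional assumptions therefore hold by induction on $k$. The steps are summable, and summing them from $k$ onwards gives (15). □

For comparison, the recursion $d_{k+1}=\eta_kR_k$, which (2) permits even for a nonsingular linear system, corresponds to the exponent $1/(N+1)$.

We say that the R-order is at least $\tau$ if $\liminf_k|\log\|w_k-w_\infty\||^{1/k}\ge\tau$.

**Theorem 3.3** Assume B1, B2, and B3 or B4, and let $\tau\in(1,2)$. There is $c_0$, equal to $1$ under B3, such that the following holds for each $c\ge c_0$. For every $w_0$ close enough to $w^*$, Algorithm 3.1 with (D) converges to some $w_\infty\in S$ with R-order at least $\tau$, and

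$$d_{k+4\mu+1}\le d_k^{7/5}\qquad\text{for all }k. \tag{17}$$

If B3 holds at all the solutions near $w^*$, the R-order is at least two.

**Proof.** Choose $\theta>0$ with $2-2\theta>\tau$, and then $K\ge4\mu+1$ with

$$(\theta/5)^\nu\,5^{-\mu}(2-2\theta)^K\ge\tau^K. \tag{18}$$

Apply Theorem 3.1 with this $K$, and set $E_k=-\log d_k$. As long as the iterates stay in $N_\delta$, Lemma 3.2 gives $d_{k+1}\le C\sqrt{d_k}$ at every step. At regular steps it gives

$$d_{k+1}\le Cd_k\rho_k\le Cd_k^{3/2}. \tag{19}$$

After reducing $\delta$, we have $E_{k+1}\ge\frac25E_k$ at every step and $E_{k+1}\ge\frac75E_k$ at regular steps. Since $(7/5)^3(2/5)>1$, this proves (17). Hence

$$E_k\ge(2/5)^{4\mu}(7/5)^{\lfloor k/(4\mu+1)\rfloor}E_0.$$

The resulting bound for $\sum\|s_k\|\le C_1\sum\exp(-E_k/2)$ tends to zero as $w_0\to w^*$. By induction the iterates stay in $N_\delta$, and they converge to a solution.

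For the order, call $i\in D$ *intermediate* at step $k$ if $2\theta E_k<|\psi_i^k|<2E_k$. If no index is intermediate, (14) gives $\rho_k\le d_k^{1-\theta}$. If the step is also regular, (19) gives $E_{k+1}\ge(2-2\theta)E_k$ for small $\delta$.

Consider a window of $K$ steps. We may assume that $2\theta E_k>2^K\log6$ in $N_\delta$, so an intermediate index is not fresh. If $i$ is intermediate at steps $j\le m$ of the window, its pair is therefore not reset at the steps $j,\dots,m-1$. Lemma 2.1 ii) yields

$$2E_m>|\psi_i^m|\ge2^{m-j}|\psi_i^j|>2^{m-j}\,2\theta E_j,$$

and consequently

$$E_{m+1}\ge(\theta/5)\,2^{m+1-j}E_j. \tag{20}$$

We now scan the window from the left. If some index is intermediate at the current step $j$, we use (20) with the last step $m$ of the window at which that index is intermediate, and we continue from $m+1$. This happens at most $\nu$ times. Otherwise we advance by one step. Such a step multiplies $E_j$ by at least $2-2\theta$, except on at most $\mu$ occasions, when the factor is at least $2/5$. By (18), $E_{k+K}\ge\tau^KE_k$. Since $\|s_k\|\le C_1\exp(-E_k/2)$, the R-order is at least $\tau$.

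Finally, suppose that B3 holds at all nearby solutions. Then B1–B3 hold at $w_\infty$. For each $\tau<2$, we apply the result just proved at $w_\infty$ to a tail of the sequence. □

## 4 An application to nonlinear programs and monotone problems

Let $S^*=\{w\in S:x=x^*\}$, which is a polyhedron. It is shown in [15] that the multiplier $(\lambda^*,\kappa^*)$ is *noncritical* if and only if

$$\operatorname{dist}(w,S^*)\le C\|\Phi(w)\|\quad\text{near }w^*. \tag{21}$$

The residual used there is equivalent to ours by (5). The second order sufficient condition implies noncriticality. The *strong* second order sufficient condition requires $\xi^TW\xi>0$ for all $\xi\ne0$ such that $\nabla h(x^*)^T\xi=0$ and $(\Pi\xi)_i=0$ whenever $\kappa_i^*>0$.

**Corollary 4.1** The conclusions of Theorems 3.2 and 3.3 hold with $c=1$, and (D) has R-order at least two, in each of the following cases:

a) the strong second order sufficient condition holds at $w^*$;

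b) $V$ is monotone, $h$ is affine and B1 holds;

c) $V$ is monotone and affine, and $h$ is affine.

**Proof.** In case a), (21) gives B1 and B2, and (8) gives B3. Nearby solutions have the same $x$, and the multipliers which are positive at $w^*$ remain positive. So the strong condition, and with it B3, holds at these solutions too.

In case b), the KKT system is a monotone mixed complementarity problem, so $S$ is convex. At every solution, B3 follows from (8).

In case c), B1 holds by (5), because polyhedral multifunctions are locally upper Lipschitz [19]. Thus b) applies. □

**Corollary 4.2** Let $V=\nabla f$, and let the multiplier at $w^*$ be noncritical. Then the conclusions of Theorems 3.2 and 3.3 hold for all sufficiently large $c$. In particular, for each $\tau<2$ and all large $c$, the solver (D) gives R-order at least $\tau$ from every point of a neighborhood of $w^*$.

**Proof.** The estimate (21) gives B1 and B2. The matrix $W$ is the Hessian of the Lagrangian, so B4 holds. □

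Neither corollary requires a constraint qualification or strict complementarity.

The estimate (17) also tells us how much memory suffices in the line search.

**Corollary 4.3** In the setting of Theorem 3.3, let $N\ge4\mu$ and let $w_0$ be close enough to $w^*$. Then the full step satisfies (3) for every $k\ge4\mu$.

**Proof.** We have $d_{k+1}\le d_{k-4\mu}^{7/5}\le R_k^{7/5}\le(1-\beta)R_k$. □

## 5 Examples

In these examples $c=1$, $w^*=0$ and $G$ is linear. Let $P_w$ be the orthogonal projector on $\mathcal L(w)\cap\ker G$, and let $\sigma_w$ be the least positive singular value of the restriction of $G$ to $\mathcal L(w)$. The singular value decomposition shows that (D) maps $w$ to a point $w^+$ with

$$\|w^+-P_ww\|\le\|\Phi(w)\|^2\,\|w\|/\sigma_w^2. \tag{22}$$

**Example 5.1** *The scaling in Corollary 4.2 cannot be omitted.* Let $\alpha>0$ be such that $\alpha^2\le1/2$ is a fixed point of $f_-$ in (7). Consider

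$$\min\ \tfrac12(x_1^2+x_2^2)+(\alpha+\alpha^{-1})x_1x_2\quad\text{s.t. }x_3=10(x_1+x_2),\quad x_1,x_2\ge0.$$

The second order sufficient condition holds at the origin. Let $w_A\in\ker G$ be given by

$$x=(-1,\alpha,10(\alpha-1)),\qquad\lambda=0,\qquad\kappa=(\alpha^2,-\alpha^{-1}),$$

and let $w_B$ be obtained by exchanging the indices 1 and 2. Since $f_-(\alpha^2)=\alpha^2$, we have $\mathcal L(w_A)\cap\ker G=\mathbb Rw_B$, and symmetrically. Also $w_A^Tw_B=100(1-\alpha)^2-4\alpha>0$.

Start from a small positive multiple of $w_A$. By (22) and induction, the pairs of the iterates are positive multiples of those of $w_A$ and $w_B$ in turn, and the directions of the iterates approach those of these two vectors. Thus $\|w_{k+1}\|/\|w_k\|$ tends to the cosine of the angle between $w_A$ and $w_B$, which lies in $(0,1)$. The convergence is only linear.

**Example 5.2** *The exact rows and the choice of $\gamma(0)$ both matter.* Let $V=0$, $h=x_3-x_1-x_2$ and $x_1,x_2\ge0$. Take $\lambda=0$, $\kappa=0$ and $h=0$ at all the iterates. Let $(x_1,x_2)=2^{-k}(-1,\epsilon_k)$, with the entries exchanged for odd $k$, where $0<\epsilon_k\to0$.

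The function $\Phi$ is differentiable at each iterate, and $\|s_k\|\le Cd_k$. Condition (2) holds with $N=0$ and $\eta_k=\epsilon_{k+1}/2$, the whole residual being in one complementarity row. Yet $d_{k+1}=d_k/2$, however fast the forcing terms vanish.

If instead $\epsilon_k=0$, and $\gamma(0)$ is replaced by $(0,-1)\in\partial_B\varphi(0)$, the steps solve the Newton equation exactly. So Theorem 3.1 is false for arbitrary elements of the B-subdifferential.

**Example 5.3** *The number of steps in (17) must grow with $\nu$.* Let $U$ have the columns $u_j=e_j-3e_{j+1}$ for $j<\nu$, and $u_\nu=e_\nu$. Since $\|U\|\le4$, there is a square matrix $A$ with $I+A^TA=16U^{-T}U^{-1}$. Take $V=0$, variables $x\ge0$ and $x'$ in $\mathbb R^\nu$, and $h=x'-Ax$. The space $\ker G$ is parametrized by $x$, and the $u_j$ are orthogonal in the induced inner product.

Start in $\ker G$ from $x=\epsilon(-1,1,\dots,1)$. At step $k<\nu-1$, the first $k+1$ tilts are bounded independently of $\epsilon$, by Lemma 2.1, while the other rows read $\kappa_i=0$. Hence $\mathcal L(w_k)\cap\ker G$ is spanned by $u_{k+2},\dots,u_\nu$, and $\sigma_{w_k}$ is bounded below by compactness. By (22), up to $O(\epsilon^3)$, the step subtracts $x_{k+1}u_{k+1}$ from $x$, which makes $x_{k+2}$ negative. Induction gives

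$$d_k=(3^k+1)\epsilon+O(\epsilon^3),\qquad k=0,\dots,\nu-1.$$

Thus, under B3, the number $4\nu+1$ in (17) cannot be replaced by one smaller than $\nu$. Moreover, the first $\nu-1$ steps violate (3) for every $N$, so some initial steps must be excluded in Corollary 4.3.

All our results are local and refer to exact arithmetic, with no preconditioner in (T). The constants in the proof of Theorem 3.1, including $c_0$ under B4, grow doubly exponentially with $K$. They establish the convergence rates and are not meant as practical parameter choices.
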